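\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Cond}{Condition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Automatic regularity of cost functions under a derivative-free form of the MTW hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Using $c$-chords, one can define $c$-segments without differentiating the cost. We consider a continuous cost on a product of two locally compact metrizable spaces. We assume, in both variables, that differences of $c$-affine functions with distinct foci have no local extrema, that $c$-segments are arcs, and that they can be prolonged in a unique way. Apart from points and lines, the two spaces must then be Lipschitz manifolds of the same dimension. The cost is locally Lipschitz up to functions of one variable. Its gradient maps exist at almost every point and are locally quasiconformal homeomorphisms onto open convex sets, and its mixed Hessian is an almost everywhere invertible function. If the cost also has non-negative cross-curvature in the synthetic sense, the mixed Hessian is continuous and everywhere invertible. Without that assumption, differentiability can fail at a point.
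\end{abstract}

\section{Introduction}

The potential of an optimal transport map $T$ for a cost $c:\X\times\Y\to\R$ solves an equation of Monge--Amp\`ere type,
\[
\det\big(D^2\phi(x)+D^2_{xx}c(x,T(x))\big)=f(x,D\phi(x)).
\]
Its regularity theory rests on a list of hypotheses due to Ma, Trudinger and Wang \cite{MTW05,TW09}. The spaces $\X$ and $\Y$ are domains of the same dimension and $c$ is smooth. The maps $D_xc(x,\cdot)$ and $D_yc(\cdot,y)$ are injective and have convex images. The matrix $D^2_{xy}c$ is invertible. Finally, a fourth order tensor has a sign; this is the MTW condition.

Much effort has gone into removing derivatives from the last hypothesis. Loeper \cite{Loe09} showed that it is necessary for regularity and equivalent to a maximum principle along $c$-segments, now called Loeper's property (see also \cite{KM10}). Villani \cite{Vil08} studied its stability under Gromov--Hausdorff limits. Guillen and Kitagawa \cite{GK15} derived regularity for $C^3$ costs from a quantitative form of Loeper's property, and Jeong \cite{Jeo20} proved that the two forms agree when $D^2_{xy}c$ is Lipschitz. Versions for $C^2$ costs appear in \cite{LT21,Ran23}. L\'eger, Todeschi and Vialard \cite{LTV24} defined Loeper's property and non-negative cross-curvature on spaces with no differentiable structure. Recently Jeong \cite{Jeo25} expressed the MTW condition without any derivative by means of the \emph{$c$-chord} between $X_0=(x_0,u_0)$ and $X_1=(x_1,u_1)$,
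\[
F_{X_0X_1}(x)=\sup\{-c(x,y)+h \mid -c(x_i,y)+h\le u_i,\ i=0,1\}.
\]

The equivalence in \cite{Jeo25} is proved for costs on Euclidean domains that have injective gradients with convex images and a continuous invertible mixed Hessian. This leaves open how much larger the theory becomes when all the hypotheses are made derivative-free. One might expect fractal spaces, nowhere differentiable costs, or $c$-segments that cannot be straightened. We show that, outside dimension one, none of these occurs as long as $c$-segments are unique and uniquely prolongable.

Take $X_0$ and $X_1$ on the graph of $-c(\cdot,y)$. We define the $c$-segment $[x_0,x_1]_y$ as the set where $F_{X_0X_1}$ touches $-c(\cdot,y)$. Our assumptions, made in both variables, are the following. They are stated formally as Conditions \ref{cond: twist}--\ref{cond: prolong} in Section \ref{sec: cond}.
\begin{enumerate}
\item For $y\ne y'$, the function $c(\cdot,y)-c(\cdot,y')$ has no local extremum.
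\item The $c$-segment between two distinct points is an arc joining them.
\item Such an arc can be prolonged, and in only one way.
\end{enumerate}

They are unaffected by adding functions of one variable to $c$. We therefore fix $(x_*,y_*)\in\X\times\Y$ and state our conclusions for
\[
b(x,y)=-c(x,y)+c(x,y_*)+c(x_*,y)-c(x_*,y_*).
\]
Given a chart of $\X$ around $x$, we call $P:\Y\to\Rn$ a \emph{sequential gradient} at $x$ if, for some $\rho_k\downarrow0$,
\begin{equation}\label{eqn: seq grad}
\frac{b(x+\rho_kv,y)-b(x,y)}{\rho_k}\to\langle v,P(y)\rangle\quad\textrm{locally uniformly in }(v,y).
\end{equation}
We call $P$ \emph{regular} if it is a homeomorphism of $\Y$ onto an open convex set and Loeper's inequality
\begin{equation}\label{eqn: Loeper}
-c(x',y_t)+c(x,y_t)\le\max_{i=0,1}\{-c(x',y_i)+c(x,y_i)\}\quad\forall x'\in\X
\end{equation}
holds whenever $P(y_t)=(1-t)P(y_0)+tP(y_1)$ with $t\in[0,1]$.

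\begin{Thm}[Main theorem]\label{thm: main}
Let $\X$ and $\Y$ be locally compact metrizable spaces, each with more than one point, and not both homeomorphic to $\R$. Let $c:\X\times\Y\to\R$ be continuous.
\begin{enumerate}
\item Suppose that Conditions \ref{cond: twist}--\ref{cond: prolong} hold. Then $\X$ and $\Y$ are homeomorphic to $\Rn$ for the same $n\ge2$. They carry Lipschitz atlases, with coordinates of the form $c(\cdot,y)-c(\cdot,y')$ and $c(x,\cdot)-c(x',\cdot)$, in which the following statements hold, also with the variables exchanged.
\begin{enumerate}
\item $b$ is locally Lipschitz.
\item At every $x$, every sequence $\rho_k\downarrow0$ has a subsequence that defines a sequential gradient, and all sequential gradients are regular. For almost every $x$, the derivative $D_xb(x,y)$ exists for all $y$, and $D_xb(x,\cdot)$ is regular.
\item Sequential gradients are locally quasiconformal. The distributional mixed Hessian $D^2_{xy}b$ belongs to $L^n_{\mathrm{loc}}$ and is invertible almost everywhere.
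\end{enumerate}
\item Conversely, suppose that $\X$ and $\Y$ are topological manifolds, and that at each point of $\X$ and of $\Y$ there is a regular sequential gradient in some chart. Then Conditions \ref{cond: twist}--\ref{cond: prolong} hold.
\end{enumerate}
\end{Thm}

Whether the exceptional null set can be removed depends on curvature. Following \cite{LTV24}, we say that $c$ has \emph{non-negative cross-curvature} if for all $x$, $y_0$, $y_1$ and $t\in(0,1)$ there is $y_t\in\Y$ with
\begin{equation}\label{eqn: NNCC}
\begin{aligned}
-c(x',y_t)+c(x,y_t)\le{}&(1-t)\big(-c(x',y_0)+c(x,y_0)\big)\\
&+t\big(-c(x',y_1)+c(x,y_1)\big)\qquad\forall x'\in\X,
\end{aligned}
\end{equation}
and the same holds with the variables exchanged.

\begin{Thm}\label{thm: second}
\begin{enumerate}
\item In the first part of Theorem \ref{thm: main}, suppose also that $c$ has non-negative cross-curvature. Then the atlases and $b$ are $C^1$, and $D^2_{xy}b=(D^2_{yx}b)^T$ exists, is continuous and is invertible everywhere.
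\item For each $n\ge2$ there is a cost on a product of two balls in $\Rn$ that satisfies Conditions \ref{cond: twist}--\ref{cond: prolong} and has the following property. There is no topological chart of $\X$ around the center $0$ in which $D_xb(0,\cdot)$ exists and is injective.
\end{enumerate}
\end{Thm}

\begin{Cor}\label{cor: Monge}
In the first part of Theorem \ref{thm: main}, let $\mu$ and $\nu$ be compactly supported probability measures on $\X$ and $\Y$. If $\mu$ vanishes on the null sets of the atlas, then the optimal plan is unique and is induced by a map.
\end{Cor}

Several comments are in order. The main theorem is an analogue for costs of the solution of Hilbert's fifth problem \cite{Gle52,MZ52}. No metric estimate, measure, dimension or modulus of continuity is assumed. The first part of Theorem \ref{thm: second} recovers, on open manifolds, the standing hypotheses of \cite{Jeo25}. Dimension one is a true exception (Remark \ref{rmk: dim one}), and the cost $-\langle x,y\rangle$ on a Hilbert space shows that local compactness is needed.

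The prolongation condition is modeled on Busemann's axioms for geodesics \cite{Bus55}, for which the corresponding manifold problem is the Busemann conjecture \cite{HR08}. Our conditions ask for more than the maximum principle of \cite{LTV24}, which requires only the existence of a path. We do not treat non-unique or branching $c$-segments, nor the continuity of optimal maps.

The main step of the proof is a Harnack inequality for differences of $c$-affine functions. It comes from the interplay of quasi-convexity and addition, a source of regularity found in a different setting by Debreu and Koopmans \cite{DK82}. Our charts are in the spirit of the distance coordinates of \cite{BGP92}.

Section \ref{sec: cond} contains the conditions and the basic properties of $c$-segments. In Section \ref{sec: hyperplanes} we construct $c$-hyperplanes, and in Section \ref{sec: Harnack} we prove the Harnack inequality and a compactness result. The two parts of the main theorem are proved in Subsections \ref{subsec: first} and \ref{subsec: second}. Theorem \ref{thm: second} is proved in Section \ref{sec: second}.

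\subsection*{Notations}
We write $\osc_Ku=\sup_Ku-\inf_Ku$, and $e_1,\dots,e_n$ for the standard basis of $\Rn$. We set
\[
f_{yy'}(x)=-c(x,y')+c(x,y),\qquad g_{xx'}(y)=-c(x',y)+c(x,y),
\]
and often use the identities
\begin{equation}\label{eqn: identities}
g_{xx'}+g_{x'x''}=g_{xx''},\qquad g_{xx'}(y')-g_{xx'}(y)=f_{yy'}(x')-f_{yy'}(x).
\end{equation}
The \emph{mirror} of a statement is obtained by exchanging $\X$ with $\Y$ and $f$ with $g$.

\section{Conditions on the cost function}\label{sec: cond}

\subsection{The conditions}
Let $\X$ and $\Y$ be locally compact metrizable spaces with more than one point, and let $c$ be continuous.

\begin{Def}\label{def: segment}
For $x\in\X$ and $p,r\in\Y$, the \emph{$c$-segment} from $p$ to $r$ with respect to $x$ is
\[
[p,r]_x=\{q\in\Y\mid g_{xx'}(q)\le\max\{g_{xx'}(p),g_{xx'}(r)\}\ \ \forall x'\in\X\}.
\]
The set $[x_0,x_1]_y\subset\X$ is given by the mirror formula. Round brackets indicate that an end point is removed.
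\end{Def}

This agrees with the introduction, because for $X_i=(x_i,-c(x_i,y))$ we have
\[
F_{X_0X_1}(x)+c(x,y)=\sup_{y'}\big\{f_{yy'}(x)-\max_{i}f_{yy'}(x_i)\big\}\ge0.
\]
Each of the following conditions is understood to include its mirror.

\begin{Cond}[Twist]\label{cond: twist}
For $x\ne x'$, the function $g_{xx'}$ has no local maximum. Since $g_{x'x}=-g_{xx'}$, it has no local minimum either.
\end{Cond}

\begin{Cond}[Loeper's property]\label{cond: arc}
For $p\ne r$, the set $[p,r]_x$ is an arc with end points $p$ and $r$.
\end{Cond}

\begin{Cond}[Unique prolongation]\label{cond: prolong}
For $p\ne q$ there is $r\neq q$ with $q\in[p,r]_x$. If $p\ne q$ and $q\in[p,r]_x\cap[p,r']_x$, then one of these two $c$-segments contains the other.
\end{Cond}

We assume them until the end of Subsection \ref{subsec: first}.

\begin{Rmk}\label{rmk: dim one}
Let $m$ be a finite measure on $(0,1)^2$ with full support and non-atomic marginals, and let $c(x,y)=-m((0,x]\times(0,y])$. For distinct indices, $g_{xx'}$ and $f_{yy'}$ are strictly monotone, and the three conditions hold. We can choose $m$ concentrated on countably many lines of slope one. Then, in any coordinates on $\X$ and $\Y$, the mixed derivative of $c$ is a non-zero singular measure.
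\end{Rmk}

\subsection{$c$-segments}

\begin{Lem}\label{lem: segments}
\begin{enumerate}
\item If $p',r'\in[p,r]_x$, then $[p',r']_x$ is the subarc between them. Also $[p,p]_x=\{p\}$.
\item $[p,r]_x$ is continuous in $(x,p,r)$ for the Hausdorff distance.
\item If $p\ne q$ and $K\subset\Y$ is compact, then $q\in[p,r]_x$ for some $r\notin K$.
\item Let $q\in(p,r)_x$ and let $W$ be a neighborhood of $r$. If $(x',p',q')$ is close to $(x,p,q)$, then $q'\in(p',r')_{x'}$ for some $r'\in W$.
\item If $q\in(p,r)_x$, $g_{xx'}(p)\le h$ and $g_{xx'}(r)<h$, then $g_{xx'}(q)<h$.
\end{enumerate}
\end{Lem}
\begin{proof}
(1) The definition gives $[p',r']_x\subset[p,r]_x$, and a subarc is determined by its end points. Letting $r'\to p$ along an arc gives $[p,p]_x=\{p\}$.

(2) Let $(x_k,p_k,r_k)\to(x,p,r)$. By continuity of $c$, all limit points of the sets $[p_k,r_k]_{x_k}$ lie in $[p,r]_x$. These connected sets therefore eventually miss the boundary of any compact neighborhood of $[p,r]_x$, and so stay inside it. A subsequential Hausdorff limit is a connected subset of $[p,r]_x$ containing $p$ and $r$, so it is all of $[p,r]_x$.

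(3) Otherwise the closed set $S=\{r\mid q\in[p,r]_x\}$ is compact. By Condition \ref{cond: prolong}, its closed subsets $\{r'\mid r\in[p,r']_x\}$, $r\in S$, are nested. Hence $S\subset[p,s]_x$ for some $s\in S$. Prolonging $[p,s]_x$ beyond $s$ gives a contradiction.

(4) Let $(x_k,p_k,q_k)\to(x,p,q)$, and let $K$ be a compact neighborhood of $[p,r]_x$. By (3) there are $s_k\in\partial K$ with $q_k\in(p_k,s_k)_{x_k}$. Along a subsequence $s_k\to s$, and $q\in[p,s]_x$. Since $s\notin[p,r]_x$, Condition \ref{cond: prolong} gives $r\in(q,s)_x$. By (2), the arcs $(q_k,s_k)_{x_k}$ meet $W$ for large $k$.

(5) We may assume $x'\ne x$. By (4), each point near $q$ lies on some $[p,r']_x$ with $g_{xx'}(r')<h$. So $g_{xx'}\le h$ near $q$, and Condition \ref{cond: twist} excludes equality at $q$.
\end{proof}

The spaces $\X$ and $\Y$ are connected, locally compact and metrizable, hence $\sigma$-compact and separable. For $p\ne q$, the \emph{line} $L_x(p,q)$ is the union of the $c$-segments with respect to $x$ that contain $p$ and $q$.

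\begin{Lem}\label{lem: lines}
If $\Y$ is not homeomorphic to $\R$, then every line has empty interior.
\end{Lem}
\begin{proof}
Two $c$-segments with two common points lie in a third. Indeed, prolong the first at both ends until its end points are outside their union. By Condition \ref{cond: prolong}, the result contains the end points of the second. Hence finitely many points of a line $L$ lie in one $c$-segment, and $L$ contains every $c$-segment that meets it twice.

If $p$ is an interior point of $L$, then every $[p,y]_x$ with $y\ne p$ meets $L$ twice, so $L=\Y$. Now let $q\in(r,s)_x$. For $y$ near $q$, the arc $[q,y]_x$ contains neither $r$ nor $s$. The four points lie in one $c$-segment, so $y\in(r,s)_x$. Thus $\Y$ is a connected $1$-manifold. It is not compact by Lemma \ref{lem: segments}(3), so it is homeomorphic to $\R$.
\end{proof}

\section{$c$-hyperplanes}\label{sec: hyperplanes}

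In this section and the next we fix $x\in\X$ and write $[p,r]=[p,r]_x$. For $C^2$ costs, Loeper and Trudinger \cite[Lemma 2.1]{LT21} obtain $c$-hyperplanes as limits of level sets of differences of $c$-affine functions. We carry out this construction without derivatives.

\subsection{Definition and uniqueness}

\begin{Def}\label{def: hyperplane}
A \emph{$c$-hyperplane} is a function $\sigma:\Y\to\{-1,0,1\}$ such that $\{\sigma=1\}$ and $\{\sigma=-1\}$ are open and non-empty, and
\[
\sigma(q)=\sgn(\sigma(p)+\sigma(r))\quad\textrm{whenever } q\in(p,r) \textrm{ and } \sigma(p)\sigma(r)\ge0.
\]
It \emph{passes through} $q$ if $\sigma(q)=0$.
\end{Def}

If $\sigma(q)=0$, then $\sigma$ is constant on each $(q,r]$, and $\sigma(p)=-\sigma(r)$ whenever $q\in(p,r)$. In particular $\sigma$ takes both signs in every neighborhood of $q$.

\begin{Lem}\label{lem: rigidity}
Let $\sigma$ and $\sigma'$ be $c$-hyperplanes through $q$. If $\{\sigma=-1\}\cap\{\sigma'=1\}$ misses a neighborhood of $q$, then $\sigma=\sigma'$.
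\end{Lem}
\begin{proof}
Both functions are constant on each $(q,r]$, so the intersection is empty. Since both signs occur near a zero, $\sigma=-1$ implies $\sigma'=-1$, and $\sigma'=1$ implies $\sigma=1$. Prolonging $c$-segments through $q$ gives these two implications with the signs reversed.
\end{proof}

\subsection{The $c$-hyperplanes of an increment}

To avoid repeated extraction of subsequences, we fix a non-principal ultrafilter on $\mathbb N$. Until the end of the proof of Lemma \ref{lem: convergence}, limits, the symbols $o$ and $O$, and the word ``eventually'' refer to it. In a metrizable space, such a limit is also the limit of a subsequence.

\begin{Def}
An \emph{increment} at $x$ is a sequence $g=(g_k)$ with $g_k=g_{x_kx_k'}$ up to additive constants, where $x_k\ne x_k'$ and $x_k,x_k'\to x$. For a real sequence $h=(h_k)$, we set $\Sgn(g-h)(y)=\pm1$ if $y$ has a neighborhood on which eventually $\pm(g_k-h_k)>0$. Otherwise we set $\Sgn(g-h)(y)=0$.
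\end{Def}

Thus $\Sgn(g-h)(y)\le0$ if and only if eventually $g_k(y_k)\le h_k$ for some $y_k\to y$. By the intermediate value theorem on short $c$-segments, $\Sgn(g-h)(y)=0$ if and only if eventually $g_k(y_k)=h_k$ for some $y_k\to y$.

For $p\in\Y$ and $z\in\X\setminus\{x\}$, let
\[
N(p,z)=\{y\in\Y\mid f_{py}(w)<f_{py}(x)\textrm{ for some }w\in(x,z]_p\}.
\]
This set is non-empty, since $g_{xz}$ has no minimum at $p$.

\begin{Lem}\label{lem: hyperplane}
Let $g_k=g_{x_kx_k'}$ be an increment, $p_k\to p$, and $h_k=g_k(p_k)$.
\begin{enumerate}
\item $\Sgn(g-h)$ is a $c$-hyperplane through $p$ that depends only on $g$ and $p$. We denote it by $\sigma^g_p$.
\item For each $z\ne x$ there is a unique $c$-hyperplane $\sigma_{p,z}$ through $p$ with $\{\sigma_{p,z}=-1\}=N(p,z)$.
\item There are $z_k\to z\ne x$ with $x_k'\in(x_k,z_k)_{p_k}$. For any such choice, $\sigma^g_p=\sigma_{p,z}$.
\end{enumerate}
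\end{Lem}
\begin{proof}
Let $\sigma=\Sgn(g-h)$. By the mirror of Lemma \ref{lem: segments}(3), points $z_k$ as in (3) exist on the boundary of a compact neighborhood of $x$. We claim that, for any choice of $z_k$,
\begin{equation}\label{eqn: N negative}
N(p,z)\subset\{\sigma=-1\}.
\end{equation}
Let $f_{py}(w)<f_{py}(x)$ with $w\in(x,z]_p$. Choose $w_k\in[x_k,z_k]_{p_k}$ tending to $w$. Eventually $x_k'\in(x_k,w_k)_{p_k}$, and $f_{p_ky'}(w_k)<f_{p_ky'}(x_k)$ for all $y'$ in a fixed neighborhood of $y$. The mirror of Lemma \ref{lem: segments}(5) gives $f_{p_ky'}(x_k')<f_{p_ky'}(x_k)$. By \eqref{eqn: identities} this means $g_k(y')<h_k$, which proves \eqref{eqn: N negative}. Applying this also to the increment $-g$, we see that $\sigma$ takes both signs.

Let $q\in(s,r)$ with $\sigma(s)\le0$, and take $s_k\to s$ with $g_k(s_k)\le h_k$. If $\sigma(r)\le0$, take $r_k\to r$ likewise. Then $g_k\le h_k$ on $[s_k,r_k]_{x_k}$, so $\sigma(q)\le0$. If $\sigma(r)=-1$ and $q_k\to q$, then Lemma \ref{lem: segments}(4) gives $q_k\in(s_k,r_k)_{x_k}$ for some $r_k$ with $g_k(r_k)<h_k$. So $g_k(q_k)<h_k$ by Lemma \ref{lem: segments}(5), and $\sigma(q)=-1$. The same argument applies to $-g$, with base points $x_k'$. Hence $\sigma$ is a $c$-hyperplane.

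Two choices of $p_k$ give levels that are eventually ordered, so Lemma \ref{lem: rigidity} completes the proof of (1).

Now take $w_k\in(x,z)_p$ tending to $x$, put $g^0_k=g_{xw_k}$, and define $\sigma_{p,z}=\sigma_p^{g^0}$. Its negative set is contained in $N(p,z)$ by definition, and contains it by \eqref{eqn: N negative}. Lemma \ref{lem: rigidity} gives the uniqueness in (2) and, with \eqref{eqn: N negative}, the equality in (3).
\end{proof}

\begin{Rmk}\label{rmk: order}
We write $p\prec_gr$ if $\sigma_r^g(p)=-1$. By Lemma \ref{lem: hyperplane}(1), this holds exactly when eventually $g_k(p_k)<g_k(r_k)$ for all $p_k\to p$ and $r_k\to r$. It is therefore equivalent to $\sigma_p^g(r)=1$. For $q\in(p,r)$, the relations $p\prec_gq$, $q\prec_gr$ and $p\prec_gr$ are equivalent. If $\Sgn(g-h)$ vanishes at $y$, then it equals $\sigma_y^g$.
\end{Rmk}

The next lemma produces increments with a prescribed base point, direction and size.

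\begin{Lem}\label{lem: prescribe}
\begin{enumerate}
\item If $p\notin[y,y']$, then $\sigma_{p,z}(y)=\sigma_{p,z}(y')=-1$ for some $z$. If $y\ne p$, then $\sigma_{p,z}(y)=1$ for some $z$.
\item Let $\sigma_{p,z}(y)=1$, and let $K$ be a compact set containing $p$ and $y$. If $x_k\to x$ and $0<\lambda_k\to0$, then there is an increment $g_k=g_{x_kx_k'}$ with $\sigma_p^g=\sigma_{p,z}$ and eventually $\osc_Kg_k=\lambda_k$.
\end{enumerate}
\end{Lem}
\begin{proof}
(1) By Definition \ref{def: segment} there is $z$ with $g_{xz}(p)>\max\{g_{xz}(y),g_{xz}(y')\}$, so $y,y'\in N(p,z)$. For the second claim, apply the first to $[s,s]$, where $p\in(s,y)$.

(2) With $w_k$ as in the previous proof, eventually $f_{py}(w_k)>f_{py}(x)$. For $w\in(x,z]_p$ we eventually have $w_k\in[x,w]_p$, so $f_{py}(w)>f_{py}(x)$. Hence $\osc_Kg_{xw}>0$ for all such $w$. The intermediate value theorem gives $x_k'\in(x_k,z)_p$ with $\osc_Kg_{x_kx_k'}=\lambda_k$. The limit $w\in[x,z]_p$ of $x'_k$ satisfies $\osc_Kg_{xw}=0$, so $w=x$. Now apply Lemma \ref{lem: hyperplane}(3).
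\end{proof}

\section{Harnack inequality and tangent functions}\label{sec: Harnack}

In this section we assume that $\Y$ is not homeomorphic to $\R$.

\subsection{Harnack inequality}

Suppose that an increment is almost constant on one open set and large on another. Adding it to a transversal increment of intermediate size would bend a $c$-hyperplane. The next proof makes this precise.

\begin{Lem}\label{lem: Harnack}
Let $V\subset\Y$ be open and non-empty, and let $K\subset\Y$ be compact. There is $C$ such that
\[
\osc_Kg_{x'x''}\le C\osc_Vg_{x'x''}\quad\textrm{for all }x',x''\textrm{ near }x.
\]
\end{Lem}
\begin{proof}
Otherwise there is an increment $g_k=g_{x_kx_k'}$ for which $\epsilon_k=\osc_Vg_k$ and $M_k=\osc_Kg_k$ satisfy $0<\epsilon_k=o(M_k)$. Note that $M_k\to0$. Fix $p_0\in V$. Exchanging $x_k$ and $x_k'$ if necessary, we find $r_k\in K$ with $g_k(r_k)-g_k(p_0)\ge M_k/2$. Let $r=\lim r_k$.

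\emph{Step 1) We split $g$ into two halves.} By the intermediate value theorem there is $m_k\in(x_k,x_k')_{p_0}$ such that $g_k^1=g_{x_km_k}$ and $g_k^2=g_{m_kx_k'}$ satisfy
\[
g_k^i(r_k)-g_k^i(p_0)\ge M_k/4,\qquad i=1,2.
\]
A prolongation of $[x_k,x_k']_{p_0}$ prolongs both halves, so $\sigma_{p_0}^{g^1}=\sigma_{p_0}^{g^2}$ by Lemma \ref{lem: hyperplane}(3). Choose $p\in V$ where this function equals $1$. On an open neighborhood $V'\subset V$ of $p$, the two functions $g_k^i-g_k^i(p_0)$ are eventually positive, and their sum is at most $\epsilon_k$.

For any $y_k\to p_0$ we eventually have $g_k^i(y_k)<g_k^i(p)<g_k^i(r_k)$. Thus $p_0\prec_{g^i}r$. Choose $r_+$ with $r\in(p_0,r_+)$, so that $r\prec_{g^i}r_+$. From now on we normalize all increments to vanish at $p$. Then $r_+$ has an open neighborhood $W$ such that eventually
\begin{equation}\label{eqn: small and large}
|g_k^i|\le\epsilon_k\textrm{ on }V',\qquad g_k^i\ge M_k/5\textrm{ on }W,\qquad i=1,2.
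\end{equation}

\emph{Step 2) We choose a transversal increment.} Take $s$ with $p\in(s,r_+)$. By Lemma \ref{lem: lines} there is $r_-\notin L_x(s,p)$ with $[r_-,r_+]\subset W$. Then $p\notin[s,r_-]$, so Lemma \ref{lem: prescribe}(1) gives $z$ with $\sigma_{p,z}(s)=\sigma_{p,z}(r_-)=-1$. It follows that $\sigma_{p,z}(r_+)=1$.

Fix $q\in(p,r_+)$ with $[p,q]\subset V'$, and let $\lambda_k=\sqrt{\epsilon_kM_k}$. Lemma \ref{lem: prescribe}(2), with the compact set $\{p,q\}$, gives an increment $u_k=g_{m_kx_k''}$ with
\begin{equation}\label{eqn: u}
u_k(p)=0,\qquad u_k(q)=\lambda_k,\qquad r_-\prec_up\prec_uq\prec_ur_+.
\end{equation}
By \eqref{eqn: identities}, the non-constant functions
\[
u_k^1=u_k+g_k^1=g_{x_kx_k''},\qquad u_k^2=u_k-g_k^2=g_{x_k'x_k''}
\]
also form increments.

\emph{Step 3) The three increments share a $c$-hyperplane.} By \eqref{eqn: small and large}, the sequences $u_k/\lambda_k$, $u_k^1/\lambda_k$ and $u_k^2/\lambda_k$ have the same pointwise limit $\gamma:V'\to[-\infty,\infty]$. Since $\Y$ is separable, there is $t\in(0,1)$ such that $\{\gamma=t\}$ has empty interior. Put
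\[
\sigma=\Sgn(u-t\lambda),\qquad \sigma^i=\Sgn(u^i-t\lambda).
\]
Each of $u_k,u_k^1,u_k^2$ takes the value $t\lambda_k$ on $[p,q]$. So these are $c$-hyperplanes, and $\sigma(y)=0$ for some $y\in[p,q]$. The open set $V'\cap\{\sigma\sigma^i=-1\}$ lies in $\{\gamma=t\}$, so it is empty. Since $\sigma$ takes both signs near $y$, we get $\sigma^i(y)=0$. By Lemma \ref{lem: rigidity}, $\sigma^1=\sigma^2=\sigma$ on all of $\Y$.

\emph{Step 4) Contradiction.} By \eqref{eqn: u}, $\sigma(r_\pm)=\pm1$. Hence $\sigma(w)=0$ for some $w\in[r_-,r_+]\subset W$, and $\sigma=\sigma_w^u$. We have $\sigma(p)\le0\le\sigma(q)$, and these values are not both zero because $p\prec_uq$.

If $\sigma(p)=-1$, then $p\prec_uw$, so $u_k>0$ near $w$. Then $u_k^1>M_k/5>t\lambda_k$ near $w$, and $\sigma^1(w)=1$. If $\sigma(q)=1$, then $u_k<\lambda_k$ near $w$. Then $u_k^2<0$ near $w$, and $\sigma^2(w)=-1$. Both cases contradict Step 3.
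\end{proof}

\subsection{Tangent functions}

Fix a compact set $K_0\subset\Y$ with non-empty interior.

\begin{Lem}\label{lem: convergence}
Let $g$ be an increment with $g_k(y_*)=0$, and let $\lambda_k=\osc_{K_0}g_k$. Then $g_k/\lambda_k$ converges locally uniformly to a continuous function $\gamma$, and $\sgn(\gamma-\gamma(p))=\sigma_p^g$ for all $p$.
\end{Lem}
\begin{proof}
By Lemma \ref{lem: Harnack}, the pointwise limit $\gamma$ is finite. We record two facts. First,
\begin{equation}\label{eqn: gap}
p\prec_gp'\quad\Longrightarrow\quad\sup_{U}\gamma<\inf_{U'}\gamma
\end{equation}
for some neighborhoods $U$ of $p$ and $U'$ of $p'$. Indeed, take $q_1,q,q_2$ in this order on $(p,p')$. Eventually $g_k(q_1)<g_k<g_k(q_2)$ on a neighborhood of $q$, so $\gamma(q_1)<\gamma(q_2)$ by Lemma \ref{lem: Harnack}. Moreover $\gamma\le\gamma(q_1)$ near $p$ and $\gamma\ge\gamma(q_2)$ near $p'$.

Second, fix $p$, and put $\sigma=\sigma_p^g$, $\gamma^+=\inf_{\{\sigma=1\}}\gamma$ and $\gamma^-=\sup_{\{\sigma=-1\}}\gamma$. If $\sigma(y)=0$ and $\sigma(y^\pm)=\pm1$, then eventually
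\begin{equation}\label{eqn: trapped}
g_k(y^-)<g_k<g_k(y^+)\quad\textrm{on a neighborhood of }y.
\end{equation}
In particular $\gamma^-\le\gamma(y)\le\gamma^+$, and
\begin{equation}\label{eqn: one sided}
\gamma(y')\to\gamma^+\quad\textrm{as }y'\to y\textrm{ within }\{\sigma=1\}.
\end{equation}
By \eqref{eqn: gap} and \eqref{eqn: trapped}, it suffices to show that $\gamma^+=\gamma^-$ for each $p$.

Suppose $J=\gamma^+-\gamma^->0$. By Lemma \ref{lem: lines} we can choose $y^\pm$ with $\sigma(y^\pm)=\pm1$ and $y^+\notin L_x(y^-,p)$. Then $[y^-,y^+]$ contains a zero $p'\ne p$ of $\sigma$. Let $K$ be a compact neighborhood of $\{p,p'\}$, and write $g_k=g_{x_kx_k'}$. Lemma \ref{lem: prescribe} gives an increment $u_k=g_{x_k'x_k''}$ with
\[
p\prec_up',\qquad u_k(p)=0,\qquad\osc_Ku_k=J\lambda_k/3.
\]
Let $\gamma_u$ be the pointwise limit of $u_k/\lambda_k$, and let $h_k=\lambda_k(\gamma^++\gamma^-)/2$.

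Let $y$ be an interior point of $K$ with $\sigma(y)=1$, and take $y'\in(p,y)$. Near $y$ we have $g_k>g_k(y')\ge(\gamma^+-o(1))\lambda_k$, and hence $g_k+u_k>h_k$. The opposite inequality holds when $\sigma(y)=-1$. So $g_k+u_k=g_{x_kx_k''}$ is an increment, and $\sigma_p^{g+u}=\sigma$ by Lemma \ref{lem: rigidity}.

Now apply \eqref{eqn: one sided} to $\gamma$ and to $\gamma+\gamma_u$, and subtract. We find that $\gamma_u$ has the same limit at $p$ and at $p'$ from within $\{\sigma=1\}$. This contradicts \eqref{eqn: gap} for $u$.
\end{proof}

We now return to ordinary sequences.

\begin{Def}
The set $\T_x$ of \emph{tangent functions} consists of the locally uniform limits of $g_k/\lambda_k$, where $g$ is an increment at $x$ and $\lambda_k>0$.
\end{Def}

\begin{Cor}\label{cor: tangent}
The set $\{\gamma\in\T_x\mid\gamma(y_*)=0,\ \osc_{K_0}\gamma\le1\}$ is compact in $C(\Y)$. If $\gamma=\lim g_k/\lambda_k$ is not constant, then $\osc_{K_0}\gamma>0$ and $\sgn(\gamma-\gamma(p))=\sigma_p^g$ for all $p$. Every tangent function is monotone on every $[p,r]_x$.
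\end{Cor}
\begin{proof}
Given a sequence $\gamma_j$ in this set, approximate $\gamma_j$ within $1/j$, in a metric of $C(\Y)$, by a term of its defining sequence whose two base points are within $1/j$ of $x$. Lemma \ref{lem: convergence} gives a subsequence converging to a tangent function. A non-constant $\gamma$ is, up to an additive constant, a positive multiple of the limit in Lemma \ref{lem: convergence}. The other claims follow from that lemma and Definition \ref{def: hyperplane}.
\end{proof}

\section{Proof of the main theorem}

\subsection{The first part of the main theorem}\label{subsec: first}

By symmetry we may assume that $\Y$ is not homeomorphic to $\R$. We begin with the charts.

\begin{Lem}\label{lem: chart}
For each $x\in\X$ there are $y_0,\dots,y_n\in\Y$ such that $\Phi=(f_{y_0y_1},\dots,f_{y_0y_n})$ maps an open neighborhood $U$ of $x$ homeomorphically onto an open subset of $\Rn$. Moreover, for all compact $U'\subset U$ and $K\subset\Y$ there is $C$ with
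\begin{equation}\label{eqn: Lipschitz}
\osc_Kg_{x'x''}\le C\|\Phi(x'')-\Phi(x')\|\qquad\forall x',x''\in U'.
\end{equation}
\end{Lem}
\begin{proof}
By Corollary \ref{cor: tangent}, there is a finite set $S\subset\Y$ such that every tangent function that is constant on $S$ is constant. Take $S=\{y_0,\dots,y_n\}$ minimal with this property. By \eqref{eqn: identities},
\[
\Phi_i(x'')-\Phi_i(x')=g_{x'x''}(y_i)-g_{x'x''}(y_0).
\]
Inequality \eqref{eqn: Lipschitz} holds for $K=K_0$ on a neighborhood of $x$, since otherwise Lemma \ref{lem: convergence} gives a non-constant tangent function that is constant on $S$. By Condition \ref{cond: twist}, $\Phi$ is injective on this neighborhood. For general $K$, \eqref{eqn: Lipschitz} follows from Lemma \ref{lem: Harnack} near the diagonal of $U'\times U'$, and from compactness away from it.

It remains to show that $\Phi$ covers a neighborhood of $\Phi(x)$. Let $1\le j\le n$. By minimality, some non-constant $\gamma_j\in\T_x$ is constant on $S\setminus\{y_j\}$. Also $-\gamma_j\in\T_x$. By Lemma \ref{lem: hyperplane}(3) there are $z_j^\pm$ with $\sigma_{y_0,z_j^\pm}(y_i)=\pm\delta_{ij}$. Lemmas \ref{lem: hyperplane}(3) and \ref{lem: convergence} now give
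\[
\frac{\Phi(x'')-\Phi(x')}{\|\Phi(x'')-\Phi(x')\|}\to\pm e_j\quad\textrm{as }x',x''\to x\textrm{ with }x''\in(x',z_j^\pm)_{y_0}.
\]
So $x$ has a small compact neighborhood $U_1$ with the following property. For each $x'\in U_1$ and each unit vector $e$, there are $x''$ arbitrarily close to $x'$ with
\begin{equation}\label{eqn: move}
\langle\Phi(x'')-\Phi(x'),e\rangle\ge\frac1{2\sqrt n}\|\Phi(x'')-\Phi(x')\|>0.
\end{equation}
For $v$ close to $\Phi(x)$, the minimum of $\|\Phi-v\|$ over $U_1$ is attained at an interior point. By \eqref{eqn: move}, the minimum is zero. Since $\Phi$ is an embedding on $U_1$, the lemma follows.
\end{proof}

We call these maps \emph{$c$-charts}. By \eqref{eqn: Lipschitz}, each $f_{yy'}$ is locally Lipschitz in each $c$-chart, so the transition maps are locally Lipschitz. We identify the domain of a $c$-chart with its image.

We shall use the local fundamental theorem of projective geometry \cite{Shi95,AFM12}: for $n\ge2$, a homeomorphism between open convex subsets of $\Rn$ that maps segments onto segments is the quotient of an affine map by a non-vanishing affine function.

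\begin{Lem}\label{lem: blow up}
In a $c$-chart, let $x_k\to x$ and $\rho_k\downarrow0$. Along a subsequence,
\[
B_k(v,y)=\frac{b(x_k+\rho_kv,y)-b(x_k,y)}{\rho_k}\to\langle v,P(y)\rangle
\]
locally uniformly. Here $P$ is a homeomorphism of $\Y$ onto an open convex subset of $\Rn$, and it maps each $[p,r]_x$ onto the straight segment from $P(p)$ to $P(r)$.
\end{Lem}
\begin{proof}
A change of $y_*$ only translates $P$, so we take $y_*=y_0$. By \eqref{eqn: Lipschitz}, Lemma \ref{lem: convergence} and the Arzel\`a--Ascoli theorem, a subsequence of $B_k$ converges locally uniformly to a function $B$. It is Lipschitz in $v$, locally uniformly in $y$, and
\[
B(0,y)=B(v,y_0)=0,\qquad B(v,y_i)=v_i,\qquad B(v',\cdot)-B(v,\cdot)\in\T_x.
\]

\emph{Step 1) Differentiation.} By Rademacher's theorem, for almost every $v$, the function $B(\cdot,y)$ is differentiable at $v$ for all $y$ in a countable dense set. Fix such a $v$. For bounded $w$, the quotients $(B(v+tw,\cdot)-B(v,\cdot))/t$ lie in a compact subset of $\T_x$. So, as $t\downarrow0$, they converge locally uniformly to $\langle w,P_v\rangle\in\T_x$. The map $P_v:\Y\to\Rn$ is continuous, with $P_v(y_0)=0$ and $P_v(y_i)=e_i$.

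\emph{Step 2) $P_v$ is injective.} Let $y\ne p$, and choose $z$ with $\sigma_{p,z}(y)=1$. Let $K=\{p,y,y_0,\dots,y_n\}$ and $t>0$. Apply Lemma \ref{lem: prescribe}(2) with base points $x_k+\rho_kv$ and sizes $t\rho_k$. The end points have the form $x_k+\rho_k(v+tw_k)$ with $\|w_k\|\le\sqrt n$. In the limit we obtain $w^t$ with $\|w^t\|\le\sqrt n$ such that
\[
\gamma_t=\big(B(v+tw^t,\cdot)-B(v,\cdot)\big)/t
\]
satisfies $\osc_K\gamma_t=1$ and $\sgn(\gamma_t-\gamma_t(p))=\sigma_{p,z}$. Along a sequence $t\downarrow0$, the functions $\gamma_t$ tend to a non-constant $\gamma=\langle w,P_v\rangle$ with $\gamma\le\gamma(p)$ on $\{\sigma_{p,z}=-1\}$. Lemma \ref{lem: rigidity} gives $\sgn(\gamma-\gamma(p))=\sigma_{p,z}$. Hence $P_v(y)\ne P_v(p)$.

\emph{Step 3) $P_v$ has the properties stated for $P$.} Every $\langle w,P_v\rangle$ is monotone on $[p,r]_x$. So $P_v$ maps this arc into, and hence onto, the straight segment between $P_v(p)$ and $P_v(r)$. The image $P_v(\Y)$ is therefore convex, and it has interior because it contains $0,e_1,\dots,e_n$. By prolongation, each of its points lies strictly between an interior point and another point of the image. So the image is open.

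Suppose that $P_v(r_k)\to P_v(p)$ while $r_k$ stays outside a compact neighborhood $W$ of $p$. Points of $[p,r_k]_x\cap\partial W$ accumulate at some $p'\ne p$ with $P_v(p')=P_v(p)$, contrary to Step 2. So $P_v$ is a homeomorphism onto its image. In particular $n\ge2$.

\emph{Step 4) $P_v$ does not depend on $v$.} Let $\bar P$ be one of the maps $P_v$. Let $\beta_0(y),\dots,\beta_n(y)$ be the barycentric coordinates of $\bar P(y)$ with respect to $0,e_1,\dots,e_n$. The map $P_v\circ\bar P^{-1}$ is projective and fixes these $n+1$ points. Hence, for almost every $v$ and all $y$,
\[
\partial_{v_i}B(v,y)=\frac{a_i(v)\beta_i(y)}{\sum_{j=0}^na_j(v)\beta_j(y)},\qquad 1\le i\le n,
\]
where $a_0=1$ and the denominator is positive on $\Y$. For some $\epsilon>0$, the set $\bar P(\Y)$ contains all the points $-\epsilon e_j$ and $(1+\epsilon)e_j$. Positivity at these points gives
\begin{equation}\label{eqn: a bounded}
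\frac\epsilon{1+\epsilon}<a_j(v)<\frac{1+\epsilon}\epsilon.
\end{equation}

For $i\neq j$, let $m_{ij}\in\Y$ be the point with $\beta_i=\beta_j=1/2$ and all other $\beta_l=0$. The formula for $\partial_{v}B$ shows that $B(v,m_{0j})$ depends only on $v_j$. For $i,j\ge1$ it shows that $B(v,m_{ij})-v_i$ depends only on $v_j-v_i$. Differentiating in $v_j$, we see that almost everywhere $\log a_j=\alpha_j(v_j)$ for some function $\alpha_j$, and that $\alpha_j(v_j)-\alpha_i(v_i)$ depends only on $v_j-v_i$.

Applying $\partial_{v_i}+\partial_{v_j}$ gives $\alpha_j'(v_j)=\alpha_i'(v_i)$ in the sense of distributions. Since $n\ge2$, each $\alpha_j$ is affine, and so constant by \eqref{eqn: a bounded}. Thus $P_v$ equals one map $P$ for almost every $v$, and $B(v,y)=\langle v,P(y)\rangle$.
\end{proof}

Lemma \ref{lem: blow up} shows that $\Y$ is homeomorphic to $\Rn$. So $n\ge2$ is the same for all $c$-charts, and $\X$ is not homeomorphic to $\R$. The mirrors of all the results above are now available.

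\begin{Rmk}\label{rmk: limits of gradients}
If $P_k$ is a sequential gradient at $x_k$ and $x_k\to x$, then a subsequence of $P_k$ converges locally uniformly to a map $P$ as in Lemma \ref{lem: blow up}. To see this, choose $\rho_k$ far along the sequence that defines $P_k$. By degree theory, each compact subset of $P(\Y)$ lies in $P_k(\Y)$ for large $k$, and $P_k^{-1}\to P^{-1}$ uniformly on it.
\end{Rmk}

\begin{Lem}\label{lem: qc}
Fix $c$-charts around $x\in\X$ and $y\in\Y$. There are neighborhoods $U$ of $x$ and $V$ of $y$, and a constant $H$, such that every sequential gradient $P$ at a point of $U$ satisfies
\[
\|P(q)-P(p)\|=\|P(r)-P(p)\|\ \Longrightarrow\ \|q-p\|\le H\|r-p\|\qquad\forall p,q,r\in V.
\]
\end{Lem}
\begin{proof}
Otherwise there are sequential gradients $P_k$ at points $x_k\to x$, and points $p_k,q_k,r_k\to y$, that violate the implication with $H=k$. We pass to subsequences freely, and assume $P_k\to P$ as in Remark \ref{rmk: limits of gradients}. The \emph{direction} of a sequence of pairs $(p_k,q_k)$ is the limit of the unit vectors along $P_k(q_k)-P_k(p_k)$. For a fixed small $\epsilon>0$ and a unit vector $\eta$, put $z(\eta)=P^{-1}(P(y)+\epsilon\eta)$.

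Let $(p_k,q_k)$ have direction $\eta$. Then $q_k\in(p_k,z_k)_{x_k}$ for some $z_k\to z(\eta)$. By the mirrors of Lemmas \ref{lem: hyperplane}, \ref{lem: convergence} and \ref{lem: chart}, the functions $(f_{p_kq_k}-f_{p_kq_k}(x))/\|q_k-p_k\|$ converge to some $\gamma\in C(\X)$ with
\begin{equation}\label{eqn: negative}
g_{xx'}(z(\eta))<g_{xx'}(y)\quad\Longrightarrow\quad\gamma(x')<0.
\end{equation}

Suppose that $(q_k,r_k)$ has a direction $\eta'\ne-\eta$, with limit function $\gamma'$. We claim that $\|q_k-p_k\|=O(\|r_k-p_k\|)$. If not, dividing $f_{p_kq_k}+f_{q_kr_k}=f_{p_kr_k}$ by $\|q_k-p_k\|$ gives $\gamma+\gamma'=0$. But $y\notin[z(\eta),z(\eta')]_x$. So Definition \ref{def: segment} and \eqref{eqn: negative} give a point where both $\gamma$ and $\gamma'$ are negative. This proves the claim.

The points $P_k(q_k)$ and $P_k(r_k)$ lie on one sphere centered at $P_k(p_k)$. If the direction $\eta''$ of $(p_k,r_k)$ is not $\pm\eta$, then $\eta'$ is parallel to $\eta''-\eta$, and the claim applies. Otherwise we insert a third point of the sphere, in a direction orthogonal to $\eta$, and apply the claim twice. In both cases we contradict the choice of the points.
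\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{thm: main}]
We use the atlases of $c$-charts. Since
\[
b(x'',y)-b(x',y)=g_{x'x''}(y)-g_{x'x''}(y_*),
\]
(a) follows from \eqref{eqn: Lipschitz} and its mirror.

Lemma \ref{lem: blow up} with $x_k=x$ gives the first sentence of (b), because \eqref{eqn: Loeper} says that $y_t\in[y_0,y_1]_x$. For almost every $x$, the function $b(\cdot,y)$ is differentiable at $x$ for all $y$ in a countable dense set. At such a point all sequential gradients coincide. So \eqref{eqn: seq grad} holds for every $\rho_k\downarrow0$, which completes (b).

For (c) we use the following facts \cite[\S\S32--34]{Vai71}. If a homeomorphism between domains of $\Rn$, $n\ge2$, has linear dilatation at most $H$ everywhere, then it and its inverse are quasiconformal, with a constant $\Lambda$ depending only on $n$ and $H$. Such a quasiconformal map $P$ lies in $W^{1,n}_{\mathrm{loc}}$, satisfies $0<\|DP\|^n\le\Lambda|\det DP|$ almost everywhere, and obeys the change of variables formula.

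Lemma \ref{lem: qc} bounds the linear dilatation of $P^{-1}$ on $P(V)$, so $P$ is quasiconformal on $V$. Taking $U$ and $V$ relatively compact in the charts, we obtain
\[
\int_V\|D_yD_xb(x,y)\|^n\,dy\le\Lambda\,|D_xb(x,V)|\le C\qquad\textrm{for almost every }x\in U.
\]
Fubini's theorem gives the rest of (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: Monge}]
The usual argument \cite[Chapters 5 and 10]{Vil09} now applies. The costs $c$ and $-b$ have the same optimal plans. By Kantorovich duality there is a continuous $\psi$ such that every optimal plan is concentrated on the pairs that attain the maximum in
\[
\phi(x)=\max_{y\in\operatorname{spt}\nu}\{b(x,y)-\psi(y)\}.
\]
The function $\phi$ is locally Lipschitz by (a). For $\mu$-almost every $x$, a maximizer satisfies $D\phi(x)=D_xb(x,y)$, and by (b) this determines $y$.
\end{proof}

\subsection{The second part of the main theorem}\label{subsec: second}

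\begin{proof}[Proof of the second part of Theorem \ref{thm: main}]
Let $P$ be a regular sequential gradient at $x$. If $f_{yy'}$ has a local maximum at $x$, then \eqref{eqn: seq grad} gives $\langle v,P(y')-P(y)\rangle\le0$ for all $v$. Hence $y=y'$.

Let $I$ be the preimage under $P$ of the straight segment from $P(p)$ to $P(r)$. By \eqref{eqn: Loeper}, $I\subset[p,r]_x$. Conversely, let $q\in[p,r]_x$. Taking $x'=x+\rho_kv$ in Definition \ref{def: segment} (compare \cite[Lemma 2.5]{LTV24}), we get
\[
\langle v,P(q)\rangle\le\max\{\langle v,P(p)\rangle,\langle v,P(r)\rangle\}\qquad\forall v,
\]
so $q\in I$. Thus $[p,r]_x=I$. Segments in an open convex set are arcs with unique prolongation. Together with the mirror argument, this gives all three conditions.
\end{proof}

In particular, a cost in the class of \cite{Jeo25} with Loeper's property in both variables satisfies Conditions \ref{cond: twist}--\ref{cond: prolong} on the interiors of its domains.

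\section{Differentiability at every point}\label{sec: second}

\subsection{Costs with non-negative cross-curvature}

\begin{proof}[Proof of the first part of Theorem \ref{thm: second}]
\emph{Step 1) First derivatives.} Let $P_x$ be a sequential gradient at $x$, and let $P$ be any limit in Lemma \ref{lem: blow up}, with base points $x_k\to x$. Given $p,r\in\Y$ and $t\in(0,1)$, let $q_k\in[p,r]_{x_k}$ be the point provided by \eqref{eqn: NNCC} at $x_k$. A subsequence converges to a point $q$ that satisfies \eqref{eqn: NNCC} at $x$. Taking $x'=x_k+\rho_kv$ with $v$ arbitrary gives
\[
P(q)=(1-t)P(p)+tP(r).
\]
The inequality at $x$ gives the same identity for $P_x$.

So $P\circ P_x^{-1}$ is affine. Both maps vanish at $y_*$ and satisfy $P(y_i)-P(y_0)=e_i$ at the points that define the chart, so $P=P_x$. Hence $D_xb(x,\cdot)=P_x$ exists at every $x$, and it is jointly continuous by Remark \ref{rmk: limits of gradients}. The same holds for $Q_y=D_yb(\cdot,y)$. So $b$ and the transition maps are $C^1$. By \eqref{eqn: NNCC}, every function $g_{xx'}\circ P_x^{-1}$ is convex.

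\emph{Step 2) Mixed derivatives.} Put $E_x=P_x^{-1}$. By invariance of domain, $E_x(\zeta)$ is defined and continuous on an open set of pairs $(x,\zeta)$. Near a given $(x,y)$, choose $x_1,\dots,x_n$ so that the vectors $Q_y(x_i)-Q_y(x)$ are linearly independent. Then $\Psi_x=(g_{xx_1},\dots,g_{xx_n})$ is a local $C^1$ diffeomorphism, and $\Psi_x\circ E_x$ has convex components. So $E_x$ has one-sided directional derivatives $d(\eta)$ at $\zeta=P_x(y)$.

For each $x'$, the function $\eta\mapsto\langle Q_y(x')-Q_y(x),d(\eta)\rangle$ is the directional derivative of $g_{xx'}\circ E_x$, so it is convex. The vectors $Q_y(x')-Q_y(x)$ fill a neighborhood of $0$, so $d$ is linear. The components of $\Psi_x\circ E_x$ are thus differentiable convex functions that depend continuously on $x$. Their gradients are jointly continuous \cite[\S25]{Roc70}, and so is $DE_x(\zeta)$.

Suppose $d(\eta)=0$ with $\eta\ne0$, and put $y'=E_x(\zeta+\epsilon\eta)$ for a small $\epsilon>0$. Convexity gives $g_{xx'}(y)\le g_{xx'}(y')$ for all $x'$. Then $y\in[y',y']_x=\{y'\}$, which is false. Hence $D_yD_xb=(DE_x)^{-1}$ exists, is continuous and is invertible. The same is true of $D_xD_yb$. They are transposes of each other because both represent the distributional derivative.
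\end{proof}

\subsection{A cost that is not differentiable}

In the following example, the gradient $D_xb(x,\cdot)$ drifts slowly through a family of projective maps as $x\to0$. A small convex term keeps the MTW tensor positive.

\begin{proof}[Proof of the second part of Theorem \ref{thm: second}]
Let $\X=\{\|x\|<R\}$ and $\Y=\{\|y\|<1\}$, where $R$ and the constant $\kappa>0$ below are small. With $r=\|x\|$, put
\[
\delta(r)=\Big(\log\frac1r\Big)^{-1/2},\qquad\psi(r)=\int_0^r\delta,\qquad\varphi(r)=\kappa\sin\log\log\frac1r.
\]
Let $c=-b$, where $b(0,y)=0$ and
\[
b(x,y)=\frac{\langle x,y\rangle}{1+\varphi(r)y^1}+\psi(r)\|y\|^2\qquad(x\ne0).
\]
The superscript $1$ denotes the first coordinate. Note that $r\psi''=\delta^3/2$ and $|r\varphi'|+|r^2\varphi''|=O(\kappa\delta^2)$.

\emph{Step 1) The gradients.} For $x\ne0$, put $\theta=x/r$ and $\zeta=y/(1+\varphi y^1)$. Then $\|y\|^2=k(\zeta):=\|\zeta\|^2/(1-\varphi\zeta^1)^2$, and $D^2k\ge I$ on $\{\|\zeta\|\le2\}$ for small $\kappa$. We have
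\begin{equation}\label{eqn: example P}
P_x(y):=D_xb(x,y)=\zeta+\big(\delta k(\zeta)-r\varphi'\langle\theta,\zeta\rangle\zeta^1\big)\theta.
\end{equation}
This map is $C^2$-close to the identity, so it is a diffeomorphism of $\Y$ onto a convex set.

The map $Q_y(x):=D_yb(x,y)=(D_y\zeta)^Tx+2\psi(r)y$ differs from the identity by a map with small Lipschitz constant. It agrees with an invertible affine map on the sphere $r=R$. So it is a homeomorphism of $\X$ onto an open ellipsoid, and it is a local diffeomorphism away from $0$.

\emph{Step 2) The MTW tensor for $x\ne0$.} Let $\xi\perp\eta$ be unit vectors, and let $s$ be the sine of the angle between $\xi$ and $\theta$. Since $\partial_\varphi\zeta=-\zeta^1\zeta$,
\[
r\,D^2_{xx}b[\xi,\xi]=a_1\langle\xi,\zeta\rangle\zeta^1+a_2\langle\theta,\zeta\rangle\zeta^1+a_3\langle\theta,\zeta\rangle(\zeta^1)^2+a_4k(\zeta).
\]
The coefficients do not depend on $y$. They satisfy $a_1,a_2=O(\kappa\delta^2)$, $a_3=O(\kappa\delta^4)$ and
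\[
a_4=\tfrac12\delta^3(1-s^2)+\delta s^2\ge\tfrac12(\delta^3+\delta s^2).
\]
Let $P_x(y_t)$ move with constant velocity $\eta$. By \eqref{eqn: example P}, $\dot\zeta=\eta+O(\delta)$ and $\ddot\zeta=O(\delta)$. Using $\langle\xi,\eta\rangle=0$ and $|\langle\theta,\eta\rangle|\le s$, we obtain
\begin{equation}\label{eqn: example MTW}
r\frac{d^2}{dt^2}D^2_{xx}b(x,y_t)[\xi,\xi]\ge\tfrac14(\delta^3+\delta s^2)-C\kappa\delta^2(s+\delta)>0
\end{equation}
for small $\kappa$, because $2\delta^2s\le\delta^3+\delta s^2$.

\emph{Step 3) Loeper's inequality.} We first use the argument of Kim and McCann \cite{KM10}. Let $x_\tau$ be a non-constant curve avoiding $0$ with $Q_y(x_\tau)$ affine in $\tau$. Let $y'\ne y$ and $F(\tau)=f_{yy'}(x_\tau)$. At a critical point $\tau$ of $F$, the vector $\dot x_\tau$ is orthogonal to $P_{x_\tau}(y')-P_{x_\tau}(y)$. Let $y_t$ run from $y$ to $y'$ with $P_{x_\tau}(y_t)$ affine in $t$, and put
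\[
G(t)=D^2_{xx}b(x_\tau,y_t)[\dot x_\tau,\dot x_\tau]+\langle\ddot x_\tau,P_{x_\tau}(y_t)\rangle.
\]
Then $G''>0$ by \eqref{eqn: example MTW}, and $G'(0)=\langle\partial_\tau^2Q_y(x_\tau),\dot y_0\rangle=0$. So $F''(\tau)=G(1)-G(0)>0$, and $F$ has no interior maximum. Since $n\ge2$, the curves that avoid $0$ are dense. Hence the mirror of \eqref{eqn: Loeper} holds for every $Q_y$.

Now let $x\ne0$, let $P_x(y_t)=P_x(y_0)+t\eta$, and suppose that \eqref{eqn: Loeper} fails for some $x'$. By the mean value theorem there is $t\in(0,1)$ with $g_{xx'}(y_t)>g_{xx'}(y_1)$ and $\frac d{dt}g_{xx'}(y_t)>0$. Let $x_\tau$ run from $x$ to $x'$ with $Q_{y_t}(x_\tau)$ affine, and let $\xi=\dot x_0$. Then
\[
0<\frac d{dt}g_{xx'}(y_t)=\langle Q_{y_t}(x')-Q_{y_t}(x),\dot y_t\rangle=\langle\xi,\eta\rangle.
\]
On the other hand $f_{y_ty_1}(x')<f_{y_ty_1}(x)$, so $f_{y_ty_1}(x_\tau)\le f_{y_ty_1}(x)$ by the previous paragraph. Differentiating at $\tau=0$ gives $(1-t)\langle\xi,\eta\rangle\le0$, a contradiction. So $P_x$ is regular for $x\ne0$.

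\emph{Step 4) The origin.} For $|a|\le\kappa$, choose $\rho_k\downarrow0$ with $\varphi(\rho_k)=a$. Since $r\varphi'\to0$ and $\delta\to0$, the map $y\mapsto y/(1+ay^1)$ is a sequential gradient at $0$. For $a=0$ it is the identity. This is the limit of the maps $P_{\rho_ke_1}$, so it is regular. By the second part of Theorem \ref{thm: main}, Conditions \ref{cond: twist}--\ref{cond: prolong} hold.

Suppose that $D_xb(0,\cdot)$ exists and is injective in some chart. A suitable ray of this chart is a continuous path $x(t)\ne0$ tending to $0$ such that $b(x(t),\cdot)/t$ converges pointwise to some $\gamma\not\equiv0$. For each $|a|\le\kappa$ there are $t_k\downarrow0$ with $\varphi(\|x(t_k)\|)=a$. Along a subsequence,
\[
b(x(t_k),y)/\|x(t_k)\|\to\langle\theta_a,y\rangle/(1+ay^1)
\]
for some unit vector $\theta_a$. So $\gamma$ is a non-zero multiple of each of these functions. This is impossible, because the function is linear for $a=0$ and is not linear for $a=\kappa$.
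\end{proof}

\end{document}
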